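# WHAT A LOSSLESS ABSTRACTION IS WORTH: SAMPLE COMPLEXITY WHEN THE EQUILIBRIUM IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does a lossless state abstraction of a Markov game help a learner who is given the partition, but not the equilibrium that makes it lossless? For one agent, it removes the number $S$ of ground states from the sample complexity. We show that in a game the answer depends on how the states were compared. Fix the players, actions, discount, accuracy and number of classes. Learning an approximate Nash equilibrium from self-play trajectories then takes $O(1)$ samples if states were compared on all joint actions. It takes $\Theta(S^{2/3})$ if they were compared on unilateral deviations from an equilibrium (the criteria D1 and D2 of STRATA), and $\Theta(S/\log S)$ if they were compared only on undominated or best actions. The upper bounds cover $N$-player general-sum games wherever the criterion is defined. The lower bounds need only zero-sum games with two actions and four classes. For D1 and D2 at a small tolerance $\eta$, the rate is $\Theta(S^{2/3}T/\log T)$ with $T=e+\eta^2S^{1/3}$. A best-response oracle removes $S$ altogether for D1 and D2 and leaves a polynomial in the other parameters.

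## 1 INTRODUCTION

One reason to merge states is to pool their data. For a single agent this works under a weak condition: if merged states share their optimal action values, the cost of learning depends on the number of classes and not on the number of states (Dong et al., 2019).

STRATA (Anonymous, 2027) introduces criteria for games that compare states only against the equilibrium being played. They can merge states with very different payoffs, provided the equilibrium mixture cancels the difference. A learner who receives such a partition is in an unusual position. The merged states are interchangeable under one profile, and that profile is what the learner has to find. STRATA's sample bound (its Proposition 8) does not resolve this, because its error term is the distortion at the *learned* profile. We ask what can be learned from the promise alone, by any method.

**Contributions.** (1) We determine the dependence on $S$, up to constant factors, for the three families of criteria that STRATA compares. The rates are $1$, $S^{2/3}$ and $S/\log S$ (Theorem 1). (2) We determine how the middle rate becomes the last as the tolerance grows, logarithms included. The transition begins at $\eta\asymp S^{-1/6}$ (Theorem 2). (3) We show that at horizon $\log S$ an exact D1 partition can leave a cost linear in $S$, even with a generative model (Proposition 3). (4) We show that with best responses, D1 and D2 give polynomial sample complexity with no dependence on $S$, also in general-sum games (Theorem 4).

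## 2 PRELIMINARIES

Let $G$ be an $N$-player Markov game with at most $S$ states, $J$ joint actions, rewards in $[-1,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu_0$. Put $B=1/(1-\gamma)$. Policies are stationary, and MPE stands for Markov perfect equilibrium. Against $\pi_{-i}$, player $i$ has reward $r_i^{\pi_{-i}}$, kernel $P^{\pi_{-i}}$ and optimal action values $Q_i^\star(s,a\mid\pi_{-i})$. The exploitability $\mathrm{EXP}(\pi)$ is the sum of the players' best-response gains from $\mu_0$. In a two-player zero-sum game, $Q^\star$ is the minimax action value and $V^\star$ the value.

A partition $\phi:\mathcal S\to\mathcal Z$ has at most $K$ classes. A function is *measurable* if it is constant on classes. The abstract game $\hat G_\phi$ averages rewards and next-class laws uniformly over each class, and its profiles lift to $G$ by $\pi=\hat\pi\circ\phi$. The following criteria are those of STRATA; $\phi^{Q^\star}$ is due to Ishibashi et al. (2025).

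**Definition 1** (Promises). *The pair $(G,\phi)$ satisfies:*

- ***D0** if, for every joint action, the rewards and the next-class law are measurable;*
- *$\phi^{Q^\star}$ if $G$ is two-player zero-sum and $Q^\star$ is measurable;*
- ***D1**$(\eta)$ if some MPE of $\hat G_\phi$ has a lift $\pi$ such that, for every player and own action, $r_i^{\pi_{-i}}$ and the next-class law under $P^{\pi_{-i}}$ (in total variation) vary by at most $\eta$ within each class;*
- ***D2**$(\eta)$ if the same holds for $Q_i^\star(\cdot,a\mid\pi_{-i})$ in place of the reward and the law;*
- ***D2u** if D2$(0)$ holds with two states compared only on actions that are best at one of them;*
- ***IESDS-D0** or **IESDS-**$\phi^{Q^\star}$ if $G$ is two-player zero-sum, the joint actions that survive iterated elimination of strictly dominated actions in $Q^\star(s,\cdot,\cdot)$ are the same throughout each class, and the D0 or $\phi^{Q^\star}$ equalities hold on them.*

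**The learner.** The learner knows the state and action sets, $\gamma$, $\phi$ and the promise. It controls all players and observes ground states and rewards. One *sample* is a step from the current state or a restart from $\mu_0$. It may output any ground profile, measurable or not. We write $n^\star$ for the least sample budget with which some learner achieves $\mathrm{EXP}\le\varepsilon$, with probability at least $2/3$, on every pair satisfying the promise.

## 3 A HIERARCHY OF SAMPLE COMPLEXITIES

In Theorems 1–2 we fix $N\ge2$, action sets of size at least two, $K\ge4$, $\gamma$ and $0<\varepsilon\le10^{-8}\gamma^2$, and let $S\to\infty$. Implied constants may depend on the fixed parameters. The restriction on $\varepsilon$ is used only in the lower bounds and is not optimized.

**Theorem 1** (Three rates). *Each promise has the sample complexity shown in Table 1. The lower bounds hold for two-player zero-sum games with two actions per player and four classes, even if $\mu_0$ and the rewards are known and the rewards are measurable.*

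Table 1: Samples needed to learn an equilibrium from a lossless partition.

| states are compared on | promise | $n^\star$ |
|---|---|---|
| (a) all joint actions | D0, $\phi^{Q^\star}$ | $O(1)$ |
| (b) all unilateral deviations from an equilibrium | D1$(0)$, D2$(0)$ | $\Theta(S^{2/3})$ |
| (c) undominated or best actions | IESDS-D0, IESDS-$\phi^{Q^\star}$, D2u | $\Theta(S/\log S)$ |

The hierarchy needs two players. With one, each applicable promise gives an optimal deterministic measurable policy, and rollouts can compare all $J^K$ such policies at a cost independent of $S$. A rollout measures a policy's value, but it does not measure a profile's exploitability.

**What comparing bad actions buys.** On Markov Soccer, STRATA finds lossless partitions with 612 classes under $\phi^{Q^\star}$, 582 under D2 and 328 under IESDS-$\phi^{Q^\star}$. It traces D2's disadvantage to the dominated actions whose values D2 compares. Theorem 1 identifies a benefit of those comparisons. Dropping them preserves equilibrium transfer, but raises the worst-case cost of learning from $S^{2/3}$ to nearly $S$. The distinction between model and value criteria changes none of the three rates.

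**Theorem 2** (Tolerance). *There is $\eta_0>0$, independent of $S$, such that for both D1$(\eta)$ and D2$(\eta)$, uniformly in $0\le\eta\le\eta_0$,*
$$n^\star=\Theta\Big(S^{2/3}\,\frac{T}{\log T}\Big),\qquad T=e+\eta^2S^{1/3}.$$

The rate is therefore $S^{2/3}$ exactly when $\eta=O(S^{-1/6})$. At $\eta=S^{-a}$ with $0<a<1/6$ it is $S^{1-2a}/\log S$. At any fixed $\eta\in(0,\eta_0]$ it is $S/\log S$, even when $\eta$ is so small that the abstraction itself loses far less than $\varepsilon$.

**What the constants hide.** The constants in our upper bounds are exponential in the horizon. In rows (b) and (c) they cannot be polynomial in $B$ and $K$.

**Proposition 3** (Long horizons). *For every $k\ge2$ there is a family of zero-sum games with two actions per player, $B=k$, $K=k+3$, $S=2^{k+1}+1$ and known measurable rewards, satisfying D1$(0)$ and D2$(0)$, on which reaching $\mathrm{EXP}\le1/25$ takes $\Omega(S)$ samples. This holds even with a generative model.*

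Under D0, a generative model solves games with these parameters from $\mathrm{polylog}(S)$ samples (Zhang et al., 2020, applied to $\hat G_\phi$). All proofs are in Appendix A.

## 4 USING A PROFILE-RELATIVE ABSTRACTION IS A TESTING PROBLEM

**Side bets with unknown odds.** Our hard games adapt STRATA's side bets. Nature draws a context $s$, the players choose $a,b\in\{\pm1\}$, and the row player's expected payoff is proportional to
$$u_s\,(2a-\tau_s)\,b .$$
The stake $u_s$ has a random sign, and $\tau_s\in\{\pm1\}$ sets the odds. All contexts with nonzero stakes have the same odds $\theta$. The mixture $\mathbb Ea=\theta/2$, $\mathbb Eb=0$ cancels every bet, so D1 merges all contexts. Any other row mixture loses to an opponent who knows the stakes. The learner must therefore find $\theta$.

**Where the rates come from.** One visit to a context shows a fair coin, since the sign of the stake is random. Two visits carry information about $u_s^2$. If the staked contexts have probability about $1/S$, then $n$ samples give about $n^2/S$ informative pairs. Now add $n$ unstaked contexts of probability about $1/n$. Their pairs contribute noise of order $\sqrt n$, which hides the signal until $n\asymp S^{2/3}$.

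At tolerance $\eta$, the frequent contexts may carry stakes of size $\eta$ at the wrong odds. They then contribute a false signal of order $\eta^2n$, and higher moments can reduce this by only a logarithmic factor. In row (c), the promise on the omitted actions is an inequality, which permits a false signal of constant size.

**The matching learner.** Under D1 or D2, some abstract profile and value table have a small Bellman residual at every ground state. The learner plays uniformly and multiplies the residuals from two visits to the same ground state, which estimates the squared residual without bias. It weights these products according to the number of visits and minimizes their sum. The partition supplies the candidates, and repeated ground states decide among them.

**Deviators remove $S$.** Pooling fails because residuals of opposite sign cancel within a class. A best response chooses its actions according to those signs, so its gain is visible in pooled data. A *deviator oracle* takes a profile and a player, and returns a ground policy whose value from $\mu_0$ is within $\varepsilon/(2N)$ of that player's best response. The learner only needs to execute this policy.

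**Theorem 4** (Learning with deviators). *There is a polynomial $p=p(N,J,K,B,1/\varepsilon)$ with the following property. Under D1$(\eta)$ or D2$(\eta)$ with $\eta\le1/p$, a learner achieves $\mathrm{EXP}\le\varepsilon$ with probability $2/3$ from $p$ samples and $\tilde O(N^3JK^2)$ calls to a deviator oracle. This holds for every $S$ and for general-sum games.*

## 5 RELATED WORK

**Abstraction and samples.** Li et al. (2006) and Abel et al. (2016) bound the loss from abstraction for one agent, and Dong et al. (2019) give regret bounds that depend only on the aggregated states. For games, Ishibashi et al. (2025) and STRATA bound the loss of a lifted equilibrium. STRATA is the closest work: it supplies the criteria and the side-bet mechanism, and reports an experiment in which pooling over side bets costs samples. It proves no sample lower bound, and no upper bound from the promise alone.

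**Realizability.** Foster et al. (2022) show that offline learning with realizable values can require a number of samples polynomial in $S$. Our bounds are online, are tight in $S$, and concern assumptions that suffice for one agent. Guarantees for games based on marginal action values (Cui et al., 2023; Wang et al., 2023) impose structure under a whole class of opponent policies, whereas D2 imposes it under one unknown profile. Theorem 4 uses the elimination argument of Jiang et al. (2017) and Du et al. (2021). Jin et al. (2022) use exploiters in zero-sum games under stronger realizability assumptions. Multiplying two residuals from one state is the double sampling of Baird (1995).

**Distribution testing.** The exponent $2/3$, and the masking of rare symbols by frequent ones, come from closeness testing (Batu et al., 2013; Chan et al., 2014). The rate $S/\log S$ is that of distance estimation (Valiant & Valiant, 2011; Jiao et al., 2018), and Daskalakis et al. (2018) prove it as a lower bound for closeness testing with $\chi^2$ tolerance. Canonne et al. (2022) determine the cost of $\ell_1$ tolerance up to a logarithm. Our tolerance is imposed state by state and gives a different rate. Our lower bounds must also handle adaptive actions and outputs that vary with the ground state. We borrow Chebyshev moment matching from Wu & Yang (2019), and the idea of alternating weights on visit counts from Orlitsky et al. (2016).

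## 6 LIMITATIONS

Theorems 1–2 are sharp in $S$ and $\eta$, but not in the other parameters. They concern trajectories: at fixed parameters, a generative model can revisit states at will, which removes the dependence on $S$. The learners search a nonconvex set whose dimension is independent of $S$, and we do not claim that this is computationally efficient. Theorem 4 does not charge for computing the deviators. The results are worst-case and asymptotic, so they do not explain the particular outcome of STRATA's four-valued side-bet experiment.

## A PROOFS

Below, $C$ denotes a positive constant independent of $S$ and $\eta$, which may change from line to line.

### A.1 Candidates and their residuals

A *candidate* $f=(\hat\pi,q)$ consists of tables $q_i:\mathcal Z\times\mathcal A_i\to[-B,B]$ and an abstract profile in which $\hat\pi_i(\cdot|z)$ is supported on the maximizers of $q_i(z,\cdot)$. Candidates form a compact set. Write $v_i(z)=\max_aq_i(z,a)$ and $\pi=\hat\pi\circ\phi$, and define
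$$\delta_f(s,i,a)=r_i^{\pi_{-i}}(s,a)+\gamma\sum_{s'}P^{\pi_{-i}}(s'|s,a)\,v_i(\phi(s'))-q_i(\phi(s),a),$$
$$\ell_f(s)=\sum_i\Big[\sum_a\delta_f(s,i,a)_++\Big(-\sum_a\pi_i(a|s)\,\delta_f(s,i,a)\Big)_+\Big].$$
Then $|\delta_f|\le2B$ and $\ell_f(s)\le C\|\delta_f(s)\|$, where the norm is Euclidean over $(i,a)$. Let $\mu_h$ be the law of $s_h$ under uniform joint actions, and let $\mu=\frac1H\sum_{h<H}\mu_h$.

**Lemma 1** (Residuals bound exploitability). *For every ground policy $\psi_i$, with $\sigma=(\psi_i,\pi_{-i})$,*
$$V_i^\sigma(\mu_0)-V_i^\pi(\mu_0)\le\mathbb E^\sigma\sum_t\gamma^t\delta_f(s_t,i,a_{i,t})-\mathbb E^\pi\sum_t\gamma^t\delta_f(s_t,i,a_{i,t}).\tag{1}$$
*Consequently $\mathrm{EXP}(\pi)\le HJ^H\,\mathbb E_\mu\ell_f+4NB^2\gamma^H$.*

*Proof.* By telescoping, $V_i^\sigma(\mu_0)-\mathbb E_{\mu_0}v_i\circ\phi$ is the expected discounted sum of $\delta_f+q_i-v_i$ along the play. We have $q_i-v_i\le0$, with equality on the support of $\pi_i$. This gives (1). Under any profile, the law of $s_h$ is at most $J^h\mu_h$. Use this for $h<H$ and $|\delta_f|\le2B$ for $h\ge H$, and sum over players. □

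Fix $H$ with $4NB^2\gamma^H\le\varepsilon/2$. It now suffices to find $f$ with $\mathbb E_\mu\ell_f\le\varepsilon_1:=\varepsilon/(2HJ^H)$.

**Lemma 2** (What the promises give). *Under D1$(\eta)$ or D2$(\eta)$, some candidate $f^\star$ has $|\delta_{f^\star}|\le2B\eta$ everywhere. Under each promise of row (c), some candidate has $\ell_f\equiv0$.*

*Proof.* Take the promised abstract MPE, and let $q_i$ be the abstract best-response action values. This is a candidate, and its residual averages to zero over each class.

Under D1, the residual varies within a class by at most $\eta+2\gamma B\eta\le2B\eta$.

Under D2, let $\Delta=\max_{s,a}|q_i(\phi(s),a)-Q_i^\star(s,a|\pi_{-i})|$. The two Bellman equations show that $q_i$ is within $\gamma\Delta$ of the class average of $Q_i^\star$. Hence $\Delta\le\eta+\gamma\Delta$, as in Abel et al. (2016). The residual is at most $(1+\gamma)\Delta\le2B\eta$.

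For row (c), it suffices to find a measurable MPE of $G$ with measurable values $v_i$. Setting $q_i(z,a)=v_i(z)$ for all $a$ then makes $\delta_f$ the advantage function, which is nonpositive and has $\pi_i$-mean zero.

Under IESDS-$\phi^{Q^\star}$, choose an equilibrium of each class's common surviving matrix. It is an equilibrium of every full stage game in the class.

Under IESDS-D0, the Shapley operator restricted to surviving actions fixes $V^\star$ and preserves measurability. So $V^\star$ is measurable, and the previous case applies.

Under D2u, comparing $s$ with $s'$ on the best actions at each shows that the best-response values and the sets of best actions are measurable. The class average of $Q_i^\star$ therefore solves the abstract Bellman equation and has these same maximizers. Hence $\hat\pi_i$ plays only ground best actions. □

### A.2 The collision estimator (upper bounds in Theorems 1(b) and 2)

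*Step 1 (features).* To a transition $x=(s,\boldsymbol a,r,s')$ assign
$$Y(x)=\mathbf 1_{(\phi(s),\boldsymbol a,\phi(s'))}\otimes\frac{(1,r_1,\dots,r_N)}{\sqrt{N+1}}\in\mathbb R^d,\qquad d=(N+1)JK^2 .$$
Then $\|Y\|\le1$. For every candidate and player there is a known vector $w_{f,i}$, of norm at most $R:=2BJ\sqrt{(N+1)d}$, such that
$$\langle w_{f,i},Y(x)\rangle=|\mathcal A_{-i}|\,\hat\pi_{-i}(a_{-i}|\phi(s))\,\big(r_i+\gamma v_i(\phi(s'))-q_i(\phi(s),a_i)\big).\tag{2}$$
If $a_{-i}$ is uniform, the mean of (2) given $(s,a_i)$ is $\delta_f(s,i,a_i)$. Let $\bar Y(s)$ be the mean of $Y$ at $s$ under uniform joint actions. Multiplying (2) by $|\mathcal A_i|\mathbf 1[a_i=a]$ gives $\delta_f(s)=W_f\bar Y(s)$, for a known matrix with $\|W_f\|_F\le C$.

An *observation* is the transition at a uniformly chosen time $h<H$ of a fresh episode of uniform play. It costs at most $H+1$ samples, and its state has law $\mu$.

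*Step 2 (the estimator).* Collect a Poisson$(n)$ number of observations. The visit counts $k_s$ are independent Poisson variables with means $\lambda_s=n\mu(s)$. Let $Y_{s,1},Y_{s,2},\dots$ be the features observed at $s$. For $L\ge1$ put
$$\hat\Sigma=\sum_{s:\,k_s\ge2}\Big[\sum_{j\le k_s/2}Y_{s,2j-1}Y_{s,2j}^\top+\omega(k_s)\,Y_{s,1}Y_{s,2}^\top\Big],\qquad\omega(k)=\frac{(-1)^kL^{k-1}k!}{(2k-1)!}.$$
The learner returns the profile of a candidate $\hat f$ that minimizes $\operatorname{tr}(W_f\hat\Sigma W_f^\top)$.

*Step 3 (mean).* Summing the Poisson series gives $\mathbb E\hat\Sigma=\sum_s\rho(\lambda_s)\bar Y(s)\bar Y(s)^\top$, where
$$\rho(\lambda)=\frac{2\lambda-1+e^{-2\lambda}}4+\lambda e^{-\lambda}\Big(1-\frac{\sin\sqrt{L\lambda}}{\sqrt{L\lambda}}\Big).$$
Both terms are nonnegative. For $\lambda\ge1$ the first is at least $\lambda/4$. For $\lambda\le1$, apply to the second the fact that $1-(\sin y)/y$ is at least a constant multiple of $y^2/(1+y^2)$. Thus
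$$\frac{\lambda^2}{C(\lambda+1/L)}\le\rho(\lambda)\le3\lambda.\tag{3}$$

*Step 4 (fluctuation).* The contributions of different states are independent. In Frobenius norm, the inner sum at $s$ has variance at most $\mathbb E\lfloor k_s/2\rfloor+\operatorname{Var}\lfloor k_s/2\rfloor\le2\lambda_s$. Also $|\omega(k)|\le L^{k-1}/(k-1)!\le e^L$, so the other term has second moment at most $e^{2L}\lambda_s$. Hence $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2\le3e^{2L}n$. With probability at least $9/10$, we have $\|\hat\Sigma-\mathbb E\hat\Sigma\|_F\le6e^L\sqrt n$.

*Step 5 (conclusion).* On that event, comparing $\hat f$ with $f^\star$ gives
$$\sum_s\rho(\lambda_s)\|\delta_{\hat f}(s)\|^2\le C(\eta^2n+e^L\sqrt n).$$
By (3), $\sum_{s:\lambda_s>0}\lambda_s^2/\rho(\lambda_s)\le C(n+S/L)$. The Cauchy–Schwarz inequality yields
$$(\mathbb E_\mu\ell_{\hat f})^2\le C\Big(1+\frac S{Ln}\Big)\Big(\eta^2+\frac{e^L}{\sqrt n}\Big).\tag{4}$$
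Take $L=\log T$ and $n=C_1S^{2/3}T/L$ with $C_1\ge1$. The last factor is at most $2TS^{-1/3}$. So the right side of (4) is at most $2C(eS^{-1/3}+\eta^2+1/C_1)$, which is below $\varepsilon_1^2$ when $S$ and $C_1$ are large and $\eta_0$ is small. Stopping after $10n$ observations adds at most $1/10$ to the failure probability. □

### A.3 The remaining upper bounds (Theorem 1(a) and (c))

**D0.** This promise implies D1$(0)$ and makes $\bar Y$ measurable. Run the estimator of A.2 with $L=1$ and with classes in place of states. Then (4) holds with $K$ in place of $S$, so a constant $n$ suffices.

**The criterion $\phi^{Q^\star}$.** For a table $q(z,\boldsymbol a)\in[-B,B]$, let $v_q(z)$ be the value of the matrix $q(z,\cdot)$. For $h<H$, with $H$ to be chosen, put
$$b_h(q;z,\boldsymbol a)=\sum_{s\in z}\mu_h(s)\big(r_1(s,\boldsymbol a)+\gamma\,\mathbb E[v_q(\phi(s'))\mid s,\boldsymbol a]-q(z,\boldsymbol a)\big).$$
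These are linear functions, with bounded coefficients, of the mean of $Y$ at time $h$. A number of samples independent of $S$ therefore estimates all of them within $\zeta$, uniformly in $q$, with probability $2/3$. They vanish at $Q^\star$. Minimizing the largest estimated magnitude thus gives a table $q$ with all $|b_h|\le2\zeta$.

Let $\Delta(z)=\max_{\boldsymbol a}|q(z,\boldsymbol a)-Q^\star(z,\boldsymbol a)|$, attained at $\boldsymbol a_z$. Subtracting the Bellman equation gives
$$\mu_h(z)\Delta(z)\le2\zeta+\gamma\sum_{s\in z}\mu_h(s)\,\mathbb E[\Delta(\phi(s'))\mid s,\boldsymbol a_z].$$
Let $\Delta_h$ be the maximum of $\mathbb E_\nu\Delta$ over distributions with $\nu(z)\le J^h\mu_h(z)$. Multiply the display by $\nu(z)/\mu_h(z)$ and sum over the classes of positive mass. The resulting next-class law is at most $J^{h+1}\mu_{h+1}$, so $\Delta_h\le2\zeta KJ^h+\gamma\Delta_{h+1}$ for $h<H$. Always $\Delta_h\le2B$.

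A minimax strategy of $q(z,\cdot)$ guarantees the value of $Q^\star(z,\cdot)$ up to $2\Delta(z)$. Telescoping $V^\star$ against each player's best response gives
$$\mathrm{EXP}\le4\sum_h\gamma^h\Delta_h\le4H(2\zeta KHJ^H+2B\gamma^H)+8B^2\gamma^H.$$
Choose $H$ large and then $\zeta$ small.

**Row (c).** We use the following result (Valiant & Valiant, 2011; Jiao et al., 2018). *For any fixed accuracy and failure probability, $O(m/\log m)$ samples from each of two unknown distributions on $m$ points suffice to estimate their $\ell_1$ distance.*

Each term of $\mathbb E_\mu\ell_f$ has the form $\mathbb E_\mu(\mathbb E[g(x)\mid s])_+$, for a known function $g$ bounded by a constant $g_0$. Given an observation $x$, draw a sign $\xi$ with mean $g(x)/g_0$. The laws of $(s,\xi)$ and $(s,-\xi)$ live on $2S$ points, and their $\ell_1$ distance is $(2/g_0)\,\mathbb E_\mu|\mathbb E[g\mid s]|$. Since $y_+=(y+|y|)/2$, we can estimate $\mathbb E_\mu\ell_f$ within $\varepsilon_1/3$ from $O(S/\log S)$ observations.

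The function $\ell_f(s)$ is Lipschitz in $f$, uniformly in $s$ and $G$. By Lemma 2, a net of candidates of constant size contains one with $\mathbb E_\mu\ell_f\le\varepsilon_1/3$. Estimate the loss of every member, take a union bound, and return the best. □

### A.4 Two populations of coins

A *coin* is a pair $(\lambda,u)\in[0,\infty)\times[-1,1]$. Its *record* is a sequence of independent signs of mean $u$, whose length is Poisson$(\lambda)$. Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products, and $\mathrm{TV}\le\mathrm{Hel}$.

**Lemma 3** (Matching priors). *There is an absolute $c>0$ with the following property. Let $M\ge1$, $\beta\in[0,1]$ and $T'=e+\beta^2M^{1/3}$. There exist $\lambda_0\in[cM^{-1/3}T'/\log T',\,1/2]$ and priors $\nu_0,\nu_1$ on coins such that:*

1. *$|u|\le\beta$ under $\nu_0$;*
2. *$\nu_1$ gives the coin $(\lambda_0,-1)$ probability $1/40$;*
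3. *$\mathbb E\lambda\le2\lambda_0$ under both priors;*
4. *the laws $O_0,O_1$ of the record satisfy $M\,\mathrm{Hel}^2(O_0,O_1)\le10^{-4}$.*

*Proof.* We place all biased coins on the curve $\lambda u^2=\lambda_0$, which reduces moment matching to one variable. Let $\kappa=1/(16e)$, and fix $\kappa_0\in(0,\kappa)$ with $\kappa_0^3\le10^{-4}\kappa^4$.

*Step 1 (nodes).* We choose $D\ge0$, nodes $\lambda_0,\dots,\lambda_D\le\kappa(D+2)$ with $\lambda_0\le\beta^2\lambda_j$ for $j\ge1$, and weights $\alpha_0=1/20,\alpha_1,\dots,\alpha_D$, such that
$$\sum_j\alpha_j\lambda_j^t=0\quad(1\le t\le D),\qquad\sum_j|\alpha_j|\lambda_j\le\frac{\lambda_0}2,\qquad M\lambda_0^38^{-D}\le\kappa_0^3.\tag{5}$$

If $\beta^2M^{1/3}\le1$, take $D=0$ and $\lambda_0=\kappa_0M^{-1/3}$.

Otherwise take $D=\lceil2\log T'\rceil\ge3$ and $\lambda_0=\kappa_0\beta^2/D$. The last condition in (5) holds because $8^D\ge T'^3$. Let $\lambda_1,\dots,\lambda_D$ be the extremal points of the Chebyshev polynomial of degree $D-1$ on $[\kappa/D,\kappa D]$, and let $l_j$ be their Lagrange basis. The point $\lambda_0$ lies to the left of this interval, so the numbers $l_j(\lambda_0)$ alternate in sign. Hence $\sum_j|l_j(\lambda_0)|$ is the absolute value of that Chebyshev polynomial at $\lambda_0$. This is at most its absolute value at $0$, which is at most $\big(\frac{D+1}{D-1}\big)^{D-1}\le e^2$. Set $\alpha_j=-l_j(\lambda_0)\lambda_0/(20\lambda_j)$. Interpolating $\lambda^{t-1}$ gives the first condition, and $(1+e^2)/20<1/2$ gives the second.

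In both cases $\lambda_0$ lies in the stated range, and $\sum_j|\alpha_j|\le1/2$.

*Step 2 (priors).* Under both priors, with probability $\lambda_0$ take $u=0$ and $\lambda$ exponential with mean one. With probability $|\alpha_j|$ take $\lambda=\lambda_j$. In that event let $u=\pm\sqrt{\lambda_0/\lambda_j}$ with a fair sign under $\nu_1$ if $\alpha_j>0$, and under $\nu_0$ if $\alpha_j<0$; under the other prior let $u=0$. Put the remaining mass at $(0,0)$. Properties 1–3 follow.

*Step 3 (records).* Fix $x\in\{\pm1\}^k$. Average $2^{-k}\prod_t(1+ux_t)$ over the sign of $u$ and subtract $2^{-k}$. The result is $F_x(u^2)$, where $F_x$ is a polynomial of degree at most $k/2$ with $F_x(0)=0$ and $|F_x(y)|\le y$ on $[0,1]$. Therefore
$$O_1(x)-O_0(x)=\sum_j\alpha_je^{-\lambda_j}\frac{\lambda_j^k}{k!}F_x(\lambda_0/\lambda_j).$$
Let $m=\max(k,D+2)$. The first $m-k$ terms of the series for $e^{-\lambda_j}$ produce only powers $\lambda_j^t$ with $1\le t\le D$, and these cancel by (5). The remainder of the series has magnitude at most $\lambda_j^{m-k}/(m-k)!$. Hence
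$$|O_1(x)-O_0(x)|\le\frac{2^m}{m!}\lambda_0\sum_j|\alpha_j|\lambda_j^{m-1}\le\frac{2^m(\kappa m)^{m-2}}{m!}\lambda_0^2\le\kappa^{-2}\lambda_0^2\,8^{-m}.$$
The exponential component gives $O_0(x)\ge\lambda_04^{-k}/2$. Thus
$$\mathrm{Hel}^2\le\sum_x\frac{(O_1(x)-O_0(x))^2}{O_0(x)}\le2\kappa^{-4}\lambda_0^3\sum_k8^k\,64^{-\max(k,D+2)}\le\kappa^{-4}\lambda_0^3\,8^{-D}.$$
Property 4 follows from (5). □

Now draw a fair sign $\theta$. For each $s\in[M]$ independently, draw a fair sign $\tau_s$ and a coin $(\lambda(s),u_s)$, from $\nu_1$ if $\tau_s=\theta$ and from $\nu_0$ otherwise. Put $\Lambda=\sum_s\lambda(s)$ and $p_s=\lambda(s)/\Lambda$, with $p$ uniform if $\Lambda=0$. Call $s$ *loaded* if $\tau_s=\theta$ and its coin is $(\lambda_0,-1)$. A *draw* reveals $s\sim p$, the sign $\tau_s$ and one flip of mean $u_s$.

**Lemma 4** (Errors on unseen coins). *Suppose an observer sees $n\le M\lambda_0/1000$ independent draws and outputs $y\in[-1,1]^M$. For large $M$, uniformly in $\beta$, with probability at least $2/5$ the loaded indices with $\theta y_s\le0$ have $p$-mass at least $10^{-7}$.*

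*Proof.* Give the observer instead the record of every coin, together with $\tau_s$ whenever the record is nonempty. Each index is loaded with probability $1/80$, and $M\lambda_0\to\infty$. So with probability $1-o(1)$ we have $\Lambda\ge M\lambda_0/100$ and the records contain at least $n$ flips. Given the instance and the number of flips, the flips in random order are independent draws. The new observer can therefore simulate the old one, except with probability $o(1)$.

Given $\theta$, the data are independent across indices. For one index, the squared Hellinger distance between the two values of $\theta$ is at most $\mathrm{Hel}^2(O_0,O_1)$, with equality if $\tau_s$ were always revealed. By property 4, every guess of $\theta$ is wrong with probability at least $0.495$.

Let $U$ be the set of indices with empty records. Guess $+1$ if more than half of the $y_s$ with $s\in U$ are positive, and $-1$ otherwise. When this guess is wrong, at least half of $U$ has $\theta y_s\le0$.

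An index is both loaded and in $U$ with probability at least $e^{-1/2}/80>1/140$. Hence $|U|\ge M/200$ with probability $1-o(1)$. Given $\theta$, the data and the observer's randomness, the indices in $U$ are loaded independently, each with probability at least $1/140$. A wrong guess therefore leaves at least $M/80000$ loaded indices with $\theta y_s\le0$, except with probability $o(1)$.

Finally, $\Lambda\le40M\lambda_0$ with probability at least $0.95$, by Markov's inequality. The mass in question is thus at least $1/(40\cdot80000)$ with probability at least $0.445-o(1)$. □

### A.5 The lower bounds (Theorems 1–2 and Proposition 3)

The games have four classes: a start state, the *contexts*, and two absorbing states, *win* and *lose*. Player 1 receives $1-\gamma$ at *win*, $-(1-\gamma)$ at *lose*, and zero elsewhere. The start state leads to context $s$ with probability $p_s$, whatever is played. At $s$, the joint action $(a,b)$ leads to *win* with probability $(1+\Gamma_s(a,b))/2$ and otherwise to *lose*. Thus $Q^\star(s,\cdot)=\gamma\Gamma_s$. Further players and actions can be added as dummies and duplicates.

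**Theorems 1(b) and 2.** Take $M=\lfloor(S-4)/2\rfloor$, $\beta=\eta/2$ and
$$\Gamma_s(a,b)=u_s(2a-\tau_s)b/3,\qquad a,b\in\{\pm1\}.$$
Add $M+1$ unreachable contexts: one with parameters $(\tau_s,-u_s)$ for each $s$, and one with $(\theta,1)$. The class average of $\Gamma$ is then a positive multiple of $(2a-\theta)b$. Its unique equilibrium is $\mathbb Ea=\theta/2$, $\mathbb Eb=0$.

Against this profile, every action of player 1 gives $\Gamma$ mean zero. Action $b$ of player 2 gives it mean $u_s(\theta-\tau_s)b/3$. This is zero if $\tau_s=\theta$, and has magnitude at most $2\beta/3$ otherwise. So D1$(\eta)$ and D2$(\eta)$ hold, at every abstract MPE.

One draw simulates one episode: multiply the flip by an independent sign of mean $(2a-\tau_s)b/3$. Let $y_s$ be the mean of player 1's action at $s$ in the learner's output. In a zero-sum game, exploitability is the sum of the two best-response values. Player 1's is nonnegative, and player 2's is
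$$\frac{\gamma^2}3\sum_sp_s\,|u_s|\,|2y_s-\tau_s|.$$
By Lemma 4, a learner with at most $M\lambda_0/1000$ samples has $\mathrm{EXP}\ge10^{-7}\gamma^2/3>\varepsilon$ with probability at least $2/5$. It therefore fails with probability above $1/3$ on some fixed game. Since $M\lambda_0=\Omega(S^{2/3}T/\log T)$, the bound follows. □

**Theorem 1(c).** Take $M=S-3$ and $\beta=1/8$, so that $M\lambda_0=\Omega(S/\log S)$. Player 1 chooses $a\in\{\pm1\}$, and player 2 passes or bets:
$$\Gamma_s(a,\text{pass})=-S^{-2}\mathbf 1[a\ne\theta],\qquad\Gamma_s(a,\text{bet})=\tfrac15+\tfrac45u_s\mathbf 1[a\ne\tau_s].$$
At every context, $\Gamma_s(\theta,\text{bet})\ge1/10$. If $\Gamma_s(-\theta,\text{bet})>-S^{-2}$, then *bet* is strictly dominated, and after its removal so is $-\theta$. Otherwise $-\theta$ is strictly dominated, and after its removal so is *bet*. The only survivor is $(\theta,\text{pass})$, which yields the same fair lottery at every context. Both IESDS promises therefore hold. This pair is also a strict equilibrium of every $\Gamma_s$ and of their average, with value zero, so D2u holds.

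A draw simulates a bet exactly. With probability $1/5$ output *win*; otherwise use the flip if $a\ne\tau_s$ and a fair sign if $a=\tau_s$. Simulating each pass by a fair sign changes the law of at most $S$ samples by $o(1)$ in total variation.

Player 1's best-response value is nonnegative. Player 2 can bet at the loaded contexts with $\theta y_s\le0$, where $\Gamma$ then has mean at most $-1/5$, and pass elsewhere. For a learner with at most $M\lambda_0/1000$ samples, Lemma 4 gives $\mathrm{EXP}\ge10^{-7}\gamma^2/5>\varepsilon$ with probability at least $2/5-o(1)$. □

**Proposition 3.** Replace the start state by a binary tree of depth $k$, in which player 2 chooses the child. Each level is a class. The leaves are side bets with $\tau_s=\theta$. One uniformly random leaf has $u_s=1$, and the rest have $u_s=0$. The calculation for Theorem 1(b) gives D1$(0)$ and D2$(0)$.

Couple the learner with its run on the game in which all stakes are zero. That run is independent of $\theta$ and of the special leaf $s$. With at most $2^k/10$ queries, it queries $s$ with probability at most $1/10$, and it outputs $\theta y_s\le0$ with probability at least $1/2$. So in the true game $\theta y_s\le0$ with probability at least $2/5$. Player 2 then gains at least $\gamma^{k+1}/3\ge1/24$ by steering to $s$. □

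### A.6 Learning with deviators (Theorem 4)

Assume $\varepsilon\le1$, and use $Y$, $d$ and $R$ from A.2. Put $\alpha=\varepsilon/(4NB)$. Let $m$ be the least positive integer with $2^m>(1+8mR^2/\alpha^2)^d$, so that $m=O(d\log(dR/\alpha))$. Put $\zeta=\alpha/\sqrt{8m}$, and assume $\eta\le\zeta/(4B)$.

For a profile $\sigma$, run $\sigma$ until a time $t$ chosen with probability $(1-\gamma)\gamma^t$. At that time let player $i$ follow $\sigma_i$ while the others play uniformly. Let $X_i(\sigma)$ be the mean of $Y$ for this last transition. By (2), for every candidate $f$,
$$\langle w_{f,i},X_i(\sigma)\rangle=(1-\gamma)\,\mathbb E^\sigma\sum_t\gamma^t\delta_f(s_t,i,a_{i,t}).$$

The learner keeps a list of pairs $(i,\hat x)$, initially empty, and repeats these steps.

1. Choose a candidate $f$ with $|\langle w_{f,i},\hat x\rangle|\le2\zeta$ for every listed pair. Let $\pi$ be its lifted profile.
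2. Obtain deviators $\psi_i$ against $\pi$. Estimate each $x_i=X_i(\psi_i,\pi_{-i})-X_i(\pi)$ within $\zeta/R$ by a difference $\hat x_i$ of empirical means.
3. If $\langle w_{f,i},\hat x_i\rangle\le\alpha$ for all $i$, return $\pi$. Otherwise add a violating pair to the list.

Suppose all estimates are accurate. Lemma 2 gives $|\langle w_{f^\star,i},x_i\rangle|\le4B\eta\le\zeta$, so $f^\star$ is always available in step 1. On return, (1) gives $\mathrm{EXP}(\pi)\le\varepsilon/2+NB(\alpha+\zeta)\le\varepsilon$.

Suppose that $m$ vectors $\hat x^1,\dots,\hat x^m$ are listed for one player, with corresponding candidate vectors $w^1,\dots,w^m$. Put
$$A_t=\frac{\alpha^2}{2R^2}I+\sum_{l<t}\hat x^l(\hat x^l)^\top.$$
Step 1 gives $(w^t)^\top A_tw^t\le\alpha^2/2+4m\zeta^2=\alpha^2$, while $\langle w^t,\hat x^t\rangle>\alpha$. By Cauchy–Schwarz, $(\hat x^t)^\top A_t^{-1}\hat x^t>1$, so $\det A_{t+1}>2\det A_t$. Since $\|\hat x^t\|\le2$, this forces $2^m\le(1+8mR^2/\alpha^2)^d$, a contradiction.

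There are therefore at most $Nm$ rounds and $N^2m$ oracle calls. By Chebyshev's inequality, $\lceil80N^2mR^2/\zeta^2\rceil$ runs per mean make all of the at most $2N^2m$ means accurate within $\zeta/(2R)$, with probability at least $9/10$. A run costs $B+1$ samples in expectation. Capping the total at ten times the resulting bound on its expectation adds at most $1/10$ to the failure probability. □
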